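# Egalitarian Welfare versus Egalitarian Diswelfare: The Exact Trade-off with Additive Identical Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fair division of indivisible bads among $n\ge 2$ agents with additive identical valuations. The egalitarian welfare asks for the largest burden to be small. The egalitarian diswelfare asks for the smallest burden to be large. We determine how well one allocation can serve both objectives. For $0\le\alpha\le 1\le\beta$, every problem has an allocation whose smallest burden is at least $\alpha$ times its optimum and whose largest burden is at most $\beta$ times its optimum if and only if
$$\beta\ \ge\ \frac13+\frac{3n-4}{3n-3}\,\alpha .$$
The allocation can also be made envy free up to any bad. It can be computed in polynomial time from an optimal allocation for each objective. In scheduling terms, this is the exact trade-off between makespan and minimum load for every number of identical machines. Finally, for fixed rational factors with $\beta-\alpha<1/3$ and with $n$ part of the input, deciding whether such an allocation exists is strongly NP-hard.

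## 1 Introduction

Aleksandrov [1] studies a problem with bads alongside its *negated* problem with goods. This gives two egalitarian objectives for bads. The *egalitarian welfare* is maximized when the largest burden is as small as possible, say $U$. The *egalitarian diswelfare* is maximized when the smallest burden is as large as possible, say $L$. The second objective is also the egalitarian welfare of the negated problem. With shifts, for example, the first objective prevents overwork and the second prevents free riding.

Corollary 4 in [1] states that the two objectives have the same optimal allocations with additive identical valuations. This is correct for two agents, but the objectives are known to differ for three [12]. For example, take three agents and burdens $4,4,4,6,6,9$. The allocation $(\{9\},\{4,4,4\},\{6,6\})$ shows $U\le12$, and $(\{9,4\},\{4,6\},\{4,6\})$ shows $L\ge10$. However, the bundle containing $9$ is worth either $9$ or at least $13$.

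We therefore ask how much of the statement can be saved. *For which $\alpha$ and $\beta$ is there always an allocation in which every burden lies between $\alpha L$ and $\beta U$?*

We answer this question for additive identical valuations and every $n\ge2$. For $0\le\alpha\le1\le\beta$, the necessary and sufficient condition is
$$\beta\ \ge\ \frac13+\frac{3n-4}{3n-3}\,\alpha \tag{1}$$
(Theorems 2 and 3). Thus, a pair of factors works for all $n$ iff $\beta-\alpha\ge1/3$. In particular:

- The smallest burden can be exactly optimal while the largest is at most $\frac43U$.
- The largest burden can be exactly optimal while the smallest is at least $\frac23L$.
- Both can be within a factor of $(1+\sqrt{37})/6<1.181$ of their optima.

None of these constants can be improved for all $n$. Envy freeness up to any item can be added at no loss.

The main step is a merging theorem (Theorem 1). Suppose that one allocation has all burdens at least $a$, and another has largest burden $u\le b$. If $b-a\ge u/3$, we merge them in polynomial time into an allocation with all burdens in $[a,b]$. The two inputs need not be optimal.

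## 2 Related work

With additive identical valuations, our objectives are the makespan and the minimum load on identical machines. The *Alg-Identical algorithm* of [3], and its version for bads in [1], are the longest processing time rule. This rule has largest burden at most $(\frac43-\frac1{3n})U$ [10] and smallest burden at least $\frac{3n-1}{4n-2}L$ [5,6]. The resulting pair, which tends to $(\frac34,\frac43)$, is the best earlier simultaneous guarantee that we know of. Condition (1) admits the pair $(1,\frac43-\frac1{3(n-1)})$, which is better in both coordinates. Each objective alone has a polynomial-time approximation scheme [11,15].

Korf [12] observes that the two objectives are not equivalent. The closest work to ours is by Wan [14], who approximates the sum of the $k$ largest loads for all $k$ at once. For $k=n-1$, this measures the total minus the smallest load, so it gives no multiplicative guarantee on the smallest load. Two of our ingredients appear in that paper. Its lower bound uses one big job that is either alone or accompanied, and for three machines its instance has the same form as ours. Its upper bound for three machines takes the better of the two optimal schedules, as we do in the easy case of Theorem 2. For general $n$, our lower bound adds one item to Graham's tight instance for $n-1$ machines [10].

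Buchem et al. [4] give an additive approximation scheme for placing all loads in a prescribed interval, provided that this is feasible. We instead ask which intervals must be feasible. Existence theorems in this spirit are known for makespan and average completion time [2,13].

## 3 Preliminaries

There are $n\ge2$ agents and a set $O$ of $m$ items. The agents share an additive function $v:2^O\to\mathbb R_{\ge0}$. Their valuation is $v$ if the items are goods and $-v$ if they are bads. In both cases we call $v(B)$ the *value* of $B$. Values are rational in all statements about running time.

An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $O$ into possibly empty bundles. We write
$$\mathrm{lo}(A)=\min_i v(A_i),\quad \mathrm{hi}(A)=\max_i v(A_i),\quad L=\max_A \mathrm{lo}(A),\quad U=\min_A\mathrm{hi}(A).$$
Any two allocations $P,Q$ satisfy $\mathrm{lo}(P)\le v(O)/n\le\mathrm{hi}(Q)$. With bads, $A$ maximizes the egalitarian welfare (MEW) iff $\mathrm{hi}(A)=U$. It maximizes the egalitarian diswelfare (MEDW) iff $\mathrm{lo}(A)=L$.

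**Definition 1** (*$(\alpha,\beta)$-efficient allocation*). For $0\le\alpha\le1\le\beta$, an allocation $A$ is *$(\alpha,\beta)$-efficient* iff $\mathrm{lo}(A)\ge\alpha L$ and $\mathrm{hi}(A)\le\beta U$.

**Definition 2** (*XEF allocation* [1]). An allocation $A$ is *envy free up to any bad* (XEF) iff $v(A_i\setminus\{o\})\le v(A_j)$ for all agents $i,j$ and all $o\in A_i$ with $v(o)>0$.

The same condition says that $A$ is envy free up to any good (EFX) in the negated problem. Every allocation is Pareto efficient in our model. Neither assumption on the valuations can be dropped.

**Remark 1.** With additive distinct valuations, or with monotone identical $v$, no constants $\alpha>0$ and $\beta$ can be guaranteed in all problems.

**Covers and packings.** Sections 5 and 6.1 use the following setting. We are given allocations $P,Q$ and numbers $a,b$ with
$$0\le a\le\mathrm{lo}(P),\qquad \mathrm{hi}(Q)\le b,\qquad b=a+1,\qquad \mathrm{hi}(Q)\le3. \tag{2}$$
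It follows that $a\le3$ and $b\le4$. A *cover* is an allocation whose bundles all have value at least $a$. A *packing* is one whose bundles all have value at most $b$.

An item is *small*, *medium* or *huge* if its value lies in $[0,1]$, $(1,2]$ or $(2,3]$, respectively. Its *weight* $c(o)$ is then $0$, $1$ or $2$. Medium and huge items are *large*. We write $B^+$ and $B^-$ for the large and the small items in $B$. We also fix distinct *ranks* $r(o)\in\{1,\dots,m\}$ such that a smaller value implies a smaller rank. Weights and ranks extend additively to sets.

We use three facts. First, $v(B^+)>c(B)$ whenever $B^+\ne\emptyset$. Second, $c(B)\ge2$ iff $v(B^+)>2$. Third, $\mathrm{hi}(Q)\le3$ gives
$$c(Q_i)\le2\ \text{ for each } i,\qquad\text{and so}\qquad c(O)\le2n. \tag{3}$$
Agent $j$ is *light* if $c(P_j)\le1$. By (3), if some bundle of $P$ has weight at least $3$, then some agent is light.

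## 4 Algorithms

We use one existing algorithm, from load balancing games [7,8].

- *Best-response algorithm*: it scans the items once by non-increasing value. If the current item $o$ is held by $i$ and $v(A_i\setminus\{o\})>\mathrm{lo}(A)$, it moves $o$ to a bundle of least value.

The following property is known. We include a proof in the appendix.

**Proposition 1.** *With additive identical valuations, the best-response algorithm returns an XEF allocation without decreasing $\mathrm{lo}$ or increasing $\mathrm{hi}$.*

We propose two new algorithms, which are specified in the proofs below.

- *Trim algorithm*: it modifies the cover $P$ until the large items of each bundle have total value at most $b$ (Section 5).
- *Lift algorithm*: it starts from the packing $Q$ and, guided by the trimmed cover, raises bundles of value below $a$. No bundle ever exceeds $b$ (Section 6.1).

## 5 Fair division with goods

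A cover is a guarantee for goods, and its bundles may be far too large for bads. We first remove any excess that is caused by large items alone.

**Lemma 1.** *Under (2), a cover $P$ with $v(P_i^+)\le b$ for each agent $i$ can be computed in polynomial time.*

*Proof.* Suppose that $v(P_i^+)>b$ in the current cover.

We first describe a *refill* operation. Let $j\ne i$, and split $P_i^+\cup P_j^+$ into sets $K,K'$ with $v(P_j^+)\le v(K)\le v(K')$. As $v(P_j)\ge a$, there is an inclusion-minimal $R\subseteq P_j^-$ with $v(K\cup R)\ge a$. Replace $P_i$ and $P_j$, in either order, by $K\cup R$ and the rest of $P_i\cup P_j$.

The result is a cover. Indeed, if $R=\emptyset$, then $v(K')\ge v(K)\ge a$. Otherwise, minimality gives $v(K\cup R)<a+1=b$. As $v(P_i\cup P_j)>b+a$, the rest has value above $a$.

The *Trim algorithm* uses four steps. Each of them lexicographically decreases the pair
$$(C,W)=\Big(\sum_k c(P_k)^2,\ \sum_k r(P_k^+)^2\Big).$$

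*Step 1.* Suppose that $c(P_i)\ge3$. Take a light agent $j$ and a least valuable item $y$ of $P_i^+$. Then $c(P_i\setminus\{y\})\ge2$, because either $y$ is medium or $P_i$ contains at least two huge items. Hence $v(P_i^+\setminus\{y\})>2\ge v(P_j^+)$. We move $y$ to $j$ and refill. As $c(P_i\setminus\{y\})>c(P_j)$, this decreases $C$.

Now let $c(P_i)\le2$. No single item has value above $b$. Therefore $P_i^+=\{p,q\}$ for two medium items with $v(p)\ge v(q)>b-2=a-1$. We apply the first of the following steps that is possible.

*Step 2.* Some light agent $j$ has $v(P_j^+)<v(p)$. We move $q$ to $j$ and refill. The weights of $i$ and $j$ change from $(2,0)$ to $(1,1)$ or from $(2,1)$ to $(1,2)$, so $C$ does not increase. Since $P_j^+$ has at most one item, $W$ changes by $2r(q)(r(P_j^+)-r(p))<0$.

*Step 3.* Some agent $k$ has $c(P_k)\ge3$. Take a light agent $j$. As Step 2 does not apply, $v(P_j^+)\ge v(p)>a-1$. We move a least valuable item $y$ of $P_k^+$ to $j$, and all of $P_j^-$ to $k$. Agent $j$ now has value above $a$. As in Step 1, the remaining large items of $k$ have value above $2\ge v(P_j^+)$. So $k$ has value above $v(P_j)\ge a$. Again, $C$ decreases.

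*Step 4.* Some $P_j^+=\{p',q'\}$ consists of two medium items with $v(p')<v(p)$ and $v(q')<v(q)$. We swap $q$ and $q'$ and refill. Then $C$ is unchanged, and $W$ changes by $-2(r(p)-r(p'))(r(q)-r(q'))<0$.

Suppose that none of Steps 2–4 applies. Then each bundle of $P$ contains an item of value at least $v(p)$, or two items of value at least $v(q)$. Give an item one point if its value is at least $v(q)$, and a second point if its value is at least $v(p)$. Each bundle of $P$ has at least two points, and $P_i$ has at least three.

Hence some bundle of $Q$ has at least three points. By (3), it has at most two large items. So it has value at least $v(p)+v(q)>b$, a contradiction.

Thus, a step applies whenever $v(P_i^+)>b$ for some $i$. The non-negative integers $C$ and $W$ are at most $4n^2$ and $m^4$, so the number of steps is polynomial. $\Box$

## 6 Fair division with bads

A packing is a guarantee for bads. We now keep this guarantee while raising all bundles to value $a$.

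### 6.1 Merging a packing and a cover

Fix a cover $P$ as in Lemma 1. Since $b\le4$, each bundle of $P$ has weight at most $3$. So $P_i^+$ consists either of at most three medium items, or of one huge item and at most one medium item. We start by aligning $Q$ with $P$.

**Lemma 2.** *The bundles of $Q$ can be renumbered in polynomial time so that each huge item has the same holder in $P$ and $Q$, and $P_i^+\cap Q_i\neq\emptyset$ whenever $|P_i^+|\ge2$.*

*Proof.* No bundle of $P$ or $Q$ has two huge items. For each huge item, match the two bundles that contain it. By (3), the bundles of $Q$ used in this way contain no medium item.

Now take any $k$ unmatched bundles of $P$ with at least two large items each. They contain at least $2k$ medium items. By (3), these items meet at least $k$ unmatched bundles of $Q$. Hall's theorem therefore matches all such bundles of $P$ to distinct unmatched bundles of $Q$ with which they share a medium item. Match the remaining bundles arbitrarily. $\Box$

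We call the items in $P_i^+\cap Q_i$ the *anchors* of $i$. A packing is *anchored* if each agent holds their anchors. In particular, $Q$ is anchored.

Agent $i$ is a *triple agent* if $P_i^+$ consists of three medium items. These agents are the main difficulty, since they can lack two of their large items at once. We give each of them a partner. By (3), the number of triple agents is at most $\sum_{j\text{ light}}(2-c(P_j))$. We can thus choose a light *partner* $\pi(i)$ for each triple agent $i$ so that each light agent $j$ is chosen at most $2-c(P_j)$ times.

For a large item $o$ and an agent $j$, define the *score*
$$s(o,j)=\begin{cases}2&\text{if }o\in P_j,\\ 1&\text{if }o\in P_i\text{ for a triple agent $i$ with }\pi(i)=j,\\ 0&\text{otherwise.}\end{cases}$$
The *potential* of a packing $X$ is
$$\Phi(X)=\sum_j\sum_{o\in X_j^+}s(o,j)\,r(o).$$
It is an integer between $0$ and $m(m+1)$.

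An *exchange* for agent $j$ in $X$ is a pair $(y,D)$ such that:

- (E1) $y$ is a large item held by an agent $k$ with $s(y,k)<s(y,j)$;
- (E2) $D\subseteq X_j^+\setminus P_j$ and $v(D)<v(y)$;
- (E3) $v(X_j^+)-v(D)+v(y)\le b$.

Exchanges and the potential depend only on the positions of the large items.

**Lemma 3.** *Let $X$ be an anchored packing. If $v(X_j)<a$ and agent $j$ has an exchange, then an anchored packing of greater potential can be computed in polynomial time.*

*Proof.* Let $(y,D)$ be an exchange, and let $k$ hold $y$. By (E1), $y\notin P_k$. So $y$ is not an anchor, and hence it is medium. By (E2), $D$ has at most one item. We can therefore find an exchange by enumeration.

Move $y$ to $j$ and $D$ to $k$. Then, while $j$ has value above $b$, move one small item from $j$ to $k$. By (E3), this ends with $j$ having value at most $b$.

The value of $j$ has increased overall. If no small item moved, this follows from (E2). Otherwise, the final value of $j$ exceeds $b-1=a$. Consequently, the value of $k$ has decreased, and we again have a packing.

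No anchor has moved. The score of $y$ rises by at least one, and the score of an item in $D$ falls by at most one. So $\Phi$ rises by at least $r(y)-r(D)\ge1$. $\Box$

The next lemma is the core of the argument. It shows that the small items suffice to cover all agents who have no exchange, at the same time.

**Lemma 4.** *Let $X$ be an anchored packing. In polynomial time, we can compute pairwise disjoint sets $S_1,\dots,S_n$ of small items such that $v(X_j^+)+v(S_j)\ge a$ for each agent $j$ who has no exchange.*

*Proof.* We use the following observation twice.

$(*)$ *Let $j$ have no exchange. Let $T\supseteq P_j^+$ be a set of large items with $v(X_j^+)<v(T)\le b$, such that each item of $T\setminus X_j$ satisfies (E1) for $j$. Then $|T\setminus X_j|\ge2$.*

Indeed, $T\setminus X_j$ is not empty. If it were $\{y\}$, then $(y,X_j^+\setminus T)$ would be an exchange.

*Blocked agents.* Call $i$ *blocked* if $i$ has no exchange and $v(X_i^+)<\min\{a,v(P_i^+)\}$. By $(*)$ with $T=P_i^+$, a blocked agent $i$ lacks at least two items of $P_i^+$. By Lemma 2, $i$ also holds an anchor $z$. So $i$ is a triple agent, and $z$ is the only item of $P_i^+$ in $X_i$.

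Fix an item $y_i\in P_i^+\setminus X_i$, and let $D=X_i^+\setminus\{z\}$. The pair $(y_i,D)$ satisfies (E1). It satisfies (E3) because $\{z,y_i\}\subseteq P_i^+$. So it violates (E2), which means that $v(D)\ge v(y_i)$. Also, $v(D)<a-v(z)<a-1$. The pair $(y_i,\emptyset)$ satisfies (E1) and (E2), so it violates (E3). Altogether, each blocked agent $i$ satisfies
$$2<v(X_i^+)<a,\qquad v(y_i)<a-1,\qquad v(X_i^+)+v(y_i)>b. \tag{4}$$

*Construction.* Start with $T_j=P_j^+$ and $S_j=P_j^-$ for each agent $j$. We modify these sets, but not $X$, and maintain
$$v(T_j)+v(S_j)\ge a\quad\text{for each }j. \tag{5}$$

Process the blocked agents one by one. Let $i$ be the current one, and let $j=\pi(i)$. Processing $i$ will add one medium item to $T_j$. Since $j$ is a partner at most $2-c(P_j)$ times, $T_j$ is currently empty or a single medium item. Hence $v(T_j)\le2<v(X_i^+)$.

By (5), there is an inclusion-minimal $R\subseteq S_j$ with $v(X_i^+)+v(R)\ge a$. It is not empty, so minimality and (4) give
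$$v(X_i^+)+v(R)<a+1=b<v(X_i^+)+v(y_i).$$
Thus $v(R)<v(y_i)$. We move $R$ from $S_j$ to $S_i$ and add $y_i$ to $T_j$. This preserves (5). A blocked agent is never a partner, so $S_i$ keeps $R$. The claim of the lemma therefore holds for all blocked agents.

*The remaining agents.* Let $j$ have no exchange and not be blocked. If $v(X_j^+)\ge\min\{a,v(T_j)\}$, then the claim follows from (5). Suppose instead that
$$v(X_j^+)<\min\{a,v(T_j)\}.$$
We derive a contradiction.

As $j$ is not blocked, $T_j\ne P_j^+$. So $j$ is light, and $T_j$ consists of an item $y_i$ with $\pi(i)=j$ and at most one other medium item. By (4), $v(T_j)\le(a-1)+2=b$.

Each item of $T_j\setminus X_j$ satisfies (E1) for $j$. This is clear for an item of $P_j$. An added item $y_{i'}\notin X_j$ is held by neither $i'$ nor $j$. So it has score $0$ with its holder and score $1$ with $j$.

By $(*)$, $T_j$ consists of two items, both outside $X_j$. In particular, $X_j^+$ is disjoint from $P_j$, so it contains no huge item. As $v(X_j^+)<a\le3$, it contains at most two medium items. We consider two cases.

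In the first case, $|X_j^+|\le1$. Then $v(X_j^+)+v(y_i)\le2+(a-1)=b$, and $(y_i,\emptyset)$ is an exchange for $j$.

In the second case, $|X_j^+|=2$. Since $v(X_j^+)<v(T_j)$, there are $x\in X_j^+$ and $y\in T_j$ with $v(x)<v(y)$. Both items are medium, so $v(X_j^+)-v(x)+v(y)<a+1=b$. Then $(y,\{x\})$ is an exchange for $j$.

Both cases contradict the choice of $j$. $\Box$

**Theorem 1.** *With additive identical valuations, let $P,Q$ be allocations, and let $0\le a\le\mathrm{lo}(P)$ and $b\ge\mathrm{hi}(Q)$. If $b-a\ge\mathrm{hi}(Q)/3$, then some allocation has all bundle values in $[a,b]$. It can be computed from $P$ and $Q$ in polynomial time.*

*Proof.* If $\mathrm{hi}(Q)=0$, return $Q$. Otherwise, scale so that $b-a=1$, which gives (2). Apply Lemmas 1 and 2, and set $X=Q$. The *Lift algorithm* proceeds in rounds.

In each round, compute the sets $S_j$ from Lemma 4. While some agent $j$ has $v(X_j)<a$ and lacks an item of $S_j$, move that item to $j$. The new value of $j$ is below $a+1=b$, so $X$ remains an anchored packing. The sets $S_j$ are disjoint, so each item moves at most once in this loop. No large item moves.

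If $X$ is now a cover, return it. Otherwise, some agent $j$ has $v(X_j)<a$ and $S_j\subseteq X_j$. Then $v(X_j^+)+v(S_j)<a$. By Lemma 4, $j$ has an exchange. Apply Lemma 3 and start the next round.

Each round except the last increases $\Phi$. Hence there are at most $m(m+1)+1$ rounds. $\Box$

### 6.2 XEF and efficiency

Theorem 1 handles all factors with $\beta-\alpha\ge1/3$. For a given $n$, condition (1) is slightly weaker. The difference matters only when $\mathrm{lo}(P)$ is close to $\mathrm{hi}(Q)$, and then one of the two inputs is already good enough. We write $\delta=1/(n-1)$, so that (1) reads $3\beta\ge1+\alpha(3-\delta)$.

**Theorem 2.** *With $n\ge2$ agents and additive identical valuations, let $0\le\alpha\le1\le\beta$ satisfy (1). From any allocations $P,Q$, an XEF allocation $A$ with*
$$\mathrm{lo}(A)\ge\alpha\,\mathrm{lo}(P)\qquad\text{and}\qquad\mathrm{hi}(A)\le\beta\,\mathrm{hi}(Q)$$
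*can be computed in polynomial time. In particular, an XEF and $(\alpha,\beta)$-efficient allocation exists.*

*Proof.* By Proposition 1, it suffices to meet the two bounds. The case $\mathrm{hi}(Q)=0$ is trivial, so scale to $\mathrm{hi}(Q)=3$. Write $\mathrm{lo}(P)=3-d$ with $d\ge0$. Let $a=\alpha(3-d)$ and $b=3\beta$. By (1),
$$b-a\ge1+\alpha(d-\delta).$$
If $d\ge\delta$, then $b-a\ge1$ and Theorem 1 applies.

If $d<\delta$, then $\alpha\le1$ gives
$$b-a\ge1-\delta+d=(n-2)\delta+d\ge(n-1)d.$$
Suppose that $P$ has a bundle of value above $b$ and $Q$ has a bundle of value below $a$. Then
$$b+(n-1)(3-d)<v(O)<a+3(n-1).$$
This gives $b-a<(n-1)d$, a contradiction. So one of $P$ and $Q$ meets both bounds. $\Box$

We next show that (1) is necessary, even without XEF.

**Theorem 3.** *Let $n\ge2$, and let $0\le\alpha\le1\le\beta$ violate (1). With $n$ agents and additive identical valuations, there is a problem with $2n$ items in which no allocation is $(\alpha,\beta)$-efficient.*

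*Proof.* Choose $h$ with $3\beta-1<h<\alpha(3-\delta)$. Then $2<h<3$. The problem $J(n,h)$ has an item $g$ of value $h$, an item $z$ of value $1$, and items $x_k,y_k$ for $k=0,\dots,n-2$ with
$$v(x_k)=1+k\delta,\qquad v(y_k)=2-(k+1)\delta.$$
All values are at least $1$.

Let $P$ consist of $\{g,z\}$ and the $n-1$ pairs $\{x_k,y_k\}$. Each pair has value $3-\delta$, so $L\ge3-\delta$. Let $Q$ consist of $\{g\}$, $\{z,x_0,y_{n-2}\}$ and the pairs $\{x_k,y_{k-1}\}$ for $k=1,\dots,n-2$. All of these except $\{g\}$ have value $3$, so $U\le3$.

In any allocation, the bundle containing $g$ has value either $h<\alpha L$ or at least $h+1>\beta U$. $\Box$

We record the two ends of the trade-off and its symmetric point. For the last of these, note that $\rho=(1+\sqrt{37})/6$ solves $\rho-1/\rho=1/3$.

**Corollary 1.** *With $n\ge2$ agents and additive identical valuations, each of the following exists:*

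1. *an XEF and MEDW allocation $A$ with $\mathrm{hi}(A)\le\big(\frac43-\frac1{3(n-1)}\big)U$;*
2. *an XEF and MEW allocation $A$ with $\mathrm{lo}(A)\ge\frac{2n-2}{3n-4}L$;*
3. *an XEF and $(1/\rho,\rho)$-efficient allocation.*

*The first two factors are optimal for each $n$. The third is optimal among factors independent of $n$.*

Theorem 1 with $a=L$ and $b=U$, followed by Proposition 1, shows that the two objectives can conflict only when their optima are close.

**Corollary 2.** *With additive identical valuations and $L\le\frac23U$, some allocation is XEF, MEW and MEDW.*

The constant $2/3$ is optimal. To see this, take four agents and values $1,1,1,\frac32,\frac32,h,h'$ with $2<h<h'\le\frac52$. Some agent gets at most one item, so $L\le h'$, and adding $\{h'\}$ to the allocation $P$ for $J(3,h)$ shows $L=h'$. Similarly, $U\le3$. In an allocation with $\mathrm{hi}\le3$, the items of values $h$ and $h'$ are alone and the other two agents share value $6$. So $U=3$. The bundle containing the item of value $h$ is worth either $h<L$ or more than $U$, while $L/U$ can be arbitrarily close to $2/3$.

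We can also apply Theorem 2 to the outputs of the approximation schemes in [15] and [11]. For fixed $\varepsilon$, these return allocations with $\mathrm{lo}(P)\ge(1-\varepsilon)L$ and $\mathrm{hi}(Q)\le(1+\varepsilon)U$ in polynomial time.

**Corollary 3.** *With additive identical valuations, rational $0\le\alpha\le1\le\beta$ satisfying (1), and fixed $\varepsilon\in(0,1)$, an XEF and $((1-\varepsilon)\alpha,(1+\varepsilon)\beta)$-efficient allocation can be computed in polynomial time.*

Finally, the threshold $1/3$ is also computational. At or above it, an $(\alpha,\beta)$-efficient allocation always exists. Below it, existence is hard to decide.

**Theorem 4.** *Fix rationals $0\le\alpha\le1\le\beta$ with $\beta-\alpha<1/3$. With additive identical valuations and the number of agents part of the input, deciding whether an $(\alpha,\beta)$-efficient allocation exists is strongly NP-hard. This holds even if an MEW allocation and an MEDW allocation are given.*

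*Proof.* We reduce from 3-Partition, which is strongly NP-hard [9]. Its input consists of positive integers $t_1,\dots,t_{3k}$, each strictly between $B/4$ and $B/2$, with sum $kB$. It asks whether they can be split into $k$ groups of sum $B$.

Fix $n_0$ for which (1) fails. In this proof, let $\delta=1/(n_0-1)$ and $a=\alpha(3-\delta)$, so that $a>3\beta-1$. Set
$$\theta=\frac{\min\{\delta,\ a-(3\beta-1)\}}{2k},\qquad h=a-\theta.$$
Then $3\beta-1<h<a$ and $h+k\theta\le3$.

We take $n=kn_0+4k+1$ agents and the following items:

- the items of $k$ copies of $J(n_0,h)$;
- $4k$ *extra* items of value $3-\delta$ and one *extra* item of value $3$;
- $3k$ *number* items of values $\theta t_1/B,\dots,\theta t_{3k}/B$, with total value $k\theta$.

Form $P$ and $Q$ by using the allocations from Theorem 3 in each copy. In both, leave each extra item alone and put all number items with one copy of $g$. Then $\mathrm{lo}(P)=3-\delta$ and $\mathrm{hi}(Q)=3$. The item of value $3$ shows that $Q$ is MEW.

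We claim that $P$ is MEDW. Suppose that some allocation has all values above $3-\delta$. At most $4k$ of its bundles contain a number item or a copy of $g$. The value of any other bundle is a multiple of $\delta$, and hence is at least $3$. So $v(O)>3n-4k\delta$. But $Q$ shows that $v(O)\le3n-4k\delta$, a contradiction.

Thus, an allocation is $(\alpha,\beta)$-efficient iff all its values lie in $[a,3\beta]$. If the integers can be split, modify $Q$ by placing one group of number items with each copy of $g$. Every value is then $a$, $3-\delta$ or $3$, as required.

Conversely, let all values lie in $[a,3\beta]$. As $h+1>3\beta$, a copy of $g$ can share its bundle only with number items. Each of the $k$ copies needs number items of total value at least $\theta$. So each gets exactly $\theta$, and the integers can be split.

All values have a common denominator of size $O(kB)$, so the hardness is strong. $\Box$

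## 7 Conclusions

We determined the exact trade-off between the egalitarian welfare and the egalitarian diswelfare with additive identical valuations. For each number of agents, it is given by the single linear inequality (1). Every pair of factors satisfying it can be attained together with XEF, and hence with EFX in the negated problem. Our algorithm merges any two allocations in polynomial time, so the two objectives can be optimized separately.

Two questions remain. First, our lower bound uses an item of value above $2U/3$, and we do not know the exact trade-off when all items are smaller. Second, Remark 1 rules out common thresholds with distinct valuations. One can instead give each agent their own thresholds $L_i$ and $U_i$, and ask for the best pairs of factors in that model.

## Appendix: remarks

*Proof of Remark 1.* Define $L$ and $U$ as before, with each bundle valued by its holder. An $(\alpha,\beta)$-efficient allocation can exist only if $\alpha L\le\beta U$. So it suffices to make $L/U$ unbounded.

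For distinct valuations, let two agents value two items at $1,\varepsilon$ and $\varepsilon,1$, where $0<\varepsilon<1$. Then $L=1$ and $U=\varepsilon$.

For monotone identical $v$, take $n$ items in each of $n$ colours, and let $v(B)$ be the number of colours in $B$. Giving each agent one item of each colour shows $L=n$. Giving each agent a whole colour class shows $U=1$. $\Box$

## Appendix: propositions

*Proof of Proposition 1.* Suppose that $o$ moves from agent $i$ to agent $k$, and let $\mu=v(A_k)=\mathrm{lo}(A)$ before the move. As $v(A_i)-v(o)>\mu$, both new values lie in $[\mu,v(A_i)]$. So $\mathrm{lo}$ does not decrease and $\mathrm{hi}$ does not increase.

Call an item *settled* if its bundle without it has value at most the current $\mathrm{lo}$. We show that all scanned items are settled. An item that does not move is settled when it is scanned. When $o$ moves, only the bundle of $k$ grows, so scanned items in other bundles remain settled. Each scanned item $o'$ in the new bundle of $k$, including $o$, has $v(o')\ge v(o)$. Removing it leaves value $\mu+v(o)-v(o')\le\mu$, so it is settled too.

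At the end, all items are settled, and the allocation is XEF. $\Box$
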